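# A Short Proof of the Relative Loss Bound for Markov Switching Between Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learners that combine a fixed set of experts by Bayesian updates in a Hidden Markov Model (HMM). Monteleoni bounded the regret of such a learner, relative to the best transition matrix in hindsight, by a weighted sum of relative entropies between the rows of the two matrices. Earlier proofs count the transitions along each sequence of experts, and then derive a system of equations for the expected counts at the optimum. We give a proof without this stage. It compares the optimal matrix with one explicit perturbation of itself, and then applies Jensen's inequality once. The proof gives the full weighted bound and allows zero transition probabilities. The same argument proves the bound for the `Fixed-share` algorithm.

# Chapter 1: Introduction

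## 1.1 Problem Overview

A learner predicts a sequence of $T$ observations with the help of $n$ experts. Nothing is assumed about the sequence, and different experts may do well on different parts of it. The learner models these changes by a Markov chain over the experts, whose transition matrix $\Theta$ it must choose in advance. In hindsight, some matrix $\Theta^*$ would have given the least loss.

The Main Theorem of [Monteleoni, 2003], Theorem 3 there, bounds the cost of using $\Theta$ instead. The cost per transition is at most an average of the relative entropies between corresponding rows of $\Theta^*$ and $\Theta$. Our aim is a simpler proof of this theorem.

## 1.2 Related Work

### 1.2.1 Online Learning

Herbster and Warmuth introduced `Fixed-share`, in which a single switching-rate determines the transition matrix [1998]. Its regret against the best switching-rate was bounded in [Monteleoni, 2003; Monteleoni and Jaakkola, 2003]. The first of these works proves the bound for arbitrary matrices, using Lagrange multipliers.

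The closest later work we know of is Lemma 3 of [Koolen and de Rooij, 2013], which gives a more compact calculation for transitions drawn from an exponential family. Those authors also note that the matrix theorem does not generalize the `Fixed-share` theorem, although both are valid.

### 1.2.2 Maximum Likelihood Estimation

The use of Jensen's inequality under a posterior distribution, common to these proofs and ours, underlies the Baum–Welch and EM algorithms [Baum *et al.*, 1970; Dempster *et al.*, 1977]. When the complete data follow an exponential family, Kunstner *et al.* express the resulting bound as a linear term plus a relative entropy [2021, Proposition 1].

Two other standard ideas lie behind our argument. Multiplying a distribution by $1+\varepsilon g$, where $g$ has mean zero, is the usual construction of a submodel in semiparametric statistics [van der Vaart, 1998, Chapter 25]. That the first-order change in log-likelihood is a posterior expectation is known as Fisher's identity [Cappé *et al.*, 2005]. We cite these works for credit only, and assume no result from them.

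## 1.3 Our Approach

We let the learner's matrix determine how to perturb the optimal one. Take the log-ratios $\log(\theta_{ij}/\theta^*_{ij})$ and center each row so that it has mean zero under $\Theta^*$. Call the result $g_{ij}$.

The constant added to row $i$ is exactly the relative entropy that appears in the theorem. The centering also makes $\theta^*_{ij}(1+\varepsilon g_{ij})$ a transition matrix for small $\varepsilon$ of either sign. This matrix cannot beat $\Theta^*$, so the sum of $g$ along the sequence of experts has posterior mean zero. After Jensen's inequality, only the relative entropies remain.

# Chapter 2: Approach and Analysis

## 2.1 The Algorithms and Their Cumulative Loss

Fix $T\ge2$, and let $L(i,t)\in(-\infty,\infty]$ be the loss of expert $i$ at time $t$. These numbers are arbitrary. A *transition matrix* is a nonnegative $n\times n$ matrix whose rows sum to one. The learner with transition matrix $\Theta=(\theta_{ij})$ starts from $p_1(i)=1/n$ and computes

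$$
Z_t=\sum_i p_t(i)\,e^{-L(i,t)},\qquad
p_{t+1}(j)=\frac1{Z_t}\sum_i p_t(i)\,e^{-L(i,t)}\,\theta_{ij}. \tag{2.1}
$$

Its cumulative loss is $L_T(\Theta)=-\sum_{t=1}^T\log Z_t$, taken to be $\infty$ if some $Z_t$ vanishes.

As usual for an HMM, the loss can be written through a sum over paths $\vec s=(i_1,\ldots,i_T)$:

$$
e^{-L_T(\Theta)}=\sum_{\vec s}W_\Theta(\vec s),\qquad
W_\Theta(\vec s)=\frac1n\prod_{t=1}^{T}e^{-L(i_t,t)}\prod_{t=1}^{T-1}\theta_{i_ti_{t+1}}. \tag{2.2}
$$

To check this, put $v_t=Z_1\cdots Z_{t-1}\,p_t$. Then $v_1(i)=1/n$ and $v_{t+1}(j)=\sum_i v_t(i)e^{-L(i,t)}\theta_{ij}$. Unrolling this recursion in $Z_1\cdots Z_T=\sum_i v_T(i)e^{-L(i,T)}$ gives (2.2). If some $Z_t$ vanishes, the same computation at the first such $t$ shows that both sides of (2.2) are zero.

For a matrix $\Theta^*$ of finite loss, the posterior distribution over paths and the posterior state frequencies are

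$$
Q(\vec s)=e^{L_T(\Theta^*)}\,W_{\Theta^*}(\vec s),\qquad
\rho_i^*=\frac1{T-1}\sum_{t=1}^{T-1}Q(i_t=i). \tag{2.3}
$$

The relative entropy between corresponding rows is $D(\Theta_i^*\|\Theta_i)=\sum_j\theta^*_{ij}\log(\theta^*_{ij}/\theta_{ij})$. It is infinite if $\theta_{ij}=0<\theta^*_{ij}$ for some $j$. In all weighted sums, terms of weight zero are omitted.

## 2.2 Existing Proofs

This section serves only for comparison. Let $N_{ij}$ be the expected number of transitions from $i$ to $j$ under $Q$. After path probabilities are rewritten in terms of transition counts, Jensen's inequality gives

$$
L_T(\Theta)-L_T(\Theta^*)\le\sum_{i,j}N_{ij}\log\frac{\theta^*_{ij}}{\theta_{ij}}. \tag{2.4}
$$

The main work is to show that an optimal $\Theta^*$ satisfies the system

$$
N_{ij}=\theta^*_{ij}\sum_kN_{ik}\qquad\text{for all } i,j, \tag{2.5}
$$

which is then substituted into (2.4). We know three routes to this system or its analogue.

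1. Monteleoni differentiates the loss in every entry, with a Lagrange multiplier for each row, and then solves for the multipliers [2003, Lemma A.0.2].
2. Koolen and de Rooij work in natural parameters. They express the gradient of the likelihood as a posterior expectation and differentiate the log-partition function, obtaining moment equations [2013, Equation 8].
3. The standard EM argument avoids derivatives. It normalizes the nonzero rows of $N$ to form the Baum–Welch re-estimate, and applies (2.4) to that matrix. Optimality and the equality case of Gibbs' inequality then give (2.5).

Our proof defines no transition counts, and it neither proves nor uses (2.5). The theorem needs only one linear consequence of that system, which we read off from the linear term of a polynomial in one variable.

# Chapter 3: Main Result

## 3.1 Arbitrary Transition Matrices

**Theorem 1 (Main Theorem)** *[Monteleoni, 2003] For any sequence of losses, let $\Theta^*$ be any minimizer of $L_T$ over transition matrices, with $L_T(\Theta^*)<\infty$. Then every transition matrix $\Theta$ satisfies*

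$$
L_T(\Theta)-L_T(\Theta^*)\;\le\;(T-1)\sum_i\rho_i^*\,D(\Theta_i^*\|\Theta_i)\;\le\;(T-1)\max_iD(\Theta_i^*\|\Theta_i). \tag{3.1}
$$

**Proof** See Appendix A.

The condition $L_T(\Theta^*)<\infty$ only ensures that the regret and the posterior are defined. It holds automatically when the experts' losses are finite.

## 3.2 The Single Parameter Case

For $n\ge2$ and $\alpha\in[0,1]$, the `Fixed-share` matrix $\Theta(\alpha)$ has diagonal entries $1-\alpha$ and off-diagonal entries $\alpha/(n-1)$. Write $L_T(\alpha)$ for its loss, and $D(\alpha^*\|\alpha)$ for the relative entropy between Bernoulli distributions.

The best matrix of this form need not be the best of all transition matrices, so the statement of Theorem 1 does not apply to it. The proof does apply.

**Theorem 2** *[Monteleoni, 2003; Monteleoni and Jaakkola, 2003] Let $\alpha^*$ minimize $L_T$ over $[0,1]$, with $L_T(\alpha^*)<\infty$. Then for every $\alpha\in[0,1]$,*

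$$
L_T(\alpha)-L_T(\alpha^*)\le(T-1)\,D(\alpha^*\|\alpha). \tag{3.2}
$$

**Proof** Take $\Theta=\Theta(\alpha)$ and $\Theta^*=\Theta(\alpha^*)$ in Appendix A. Every row has relative entropy $D(\alpha^*\|\alpha)$, since the factors $n-1$ cancel. The perturbed transition matrix (A.3) is therefore constant on the diagonal and constant off it, so it is again a `Fixed-share` matrix. Appendix A uses the optimality of $\Theta^*$ only against these perturbations. Hence (3.1) holds, and it reduces to (3.2). □

## 3.3 Implications

**Optima on the boundary.** Optimal matrices can have zero entries in very simple examples. Suppose the losses are finite and expert 1 has strictly the smallest loss at every step. By (2.2), the unique optimum then has $\theta^*_{i1}=1$ for all $i$.

The first two calculations of Section 2.2 are written for interior optima, and here they would first have to be restricted to a face of the parameter set. Our perturbation is multiplicative, so zero entries stay at zero and no such step is needed.

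**Exponential families.** The argument also covers parameterized rows of the kind studied by Koolen and de Rooij. Suppose row $i$ is proportional to $h_{ij}e^{\beta\cdot\phi_{ij}}$, for fixed $h_{ij}\ge0$ and $\phi_{ij}\in\mathbb R^m$. Let $\Theta$ have parameter $\beta$, and let $\Theta^*$ have a parameter $\beta^*$ that attains a finite minimum loss over $\mathbb R^m$.

Where $h_{ij}>0$, the quantity $g_{ij}$ of (A.2) equals $(\beta-\beta^*)\cdot\phi_{ij}$ plus a constant depending only on $i$. The matrix with parameter $\beta^*+\varepsilon(\beta-\beta^*)$ therefore has entries

$$
\frac{\theta^*_{ij}e^{\varepsilon g_{ij}}}{\sum_k\theta^*_{ik}e^{\varepsilon g_{ik}}}
=\theta^*_{ij}\bigl(1+\varepsilon g_{ij}+O(\varepsilon^2)\bigr).
$$

Using it in place of (A.3) leaves the linear term in (A.4) unchanged, so (3.1) holds for this class as well.

# Chapter 4: Conclusion

We have proved Monteleoni's bound, with its posterior weights, for all transition matrices. Like the earlier proofs, ours uses the path expansion, the optimality of $\Theta^*$, and Jensen's inequality. The simplification lies in testing optimality in a single direction, the centered log-ratio of the two matrices. This removes the transition counts and the system of equations for their expectations, which made up most of the earlier arguments.

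# Appendix A: Proof of Main Theorem

Write $E$ for expectation over $\vec s\sim Q$. Sums and products over $t$ run from $1$ to $T-1$. For any transition matrix $\Psi=(\psi_{ij})$, keeping only the paths with $Q(\vec s)>0$ in (2.2) gives

$$
e^{L_T(\Theta^*)-L_T(\Psi)}\;\ge\;E\prod_t\frac{\psi_{i_ti_{t+1}}}{\theta^*_{i_ti_{t+1}}}. \tag{A.1}
$$

Let $d_i=D(\Theta_i^*\|\Theta_i)$. We may assume $d_i<\infty$ whenever $\rho_i^*>0$, since otherwise both bounds in (3.1) are infinite. Define

$$
g_{ij}=\log\frac{\theta_{ij}}{\theta^*_{ij}}+d_i \tag{A.2}
$$

when $\theta^*_{ij}>0$ and $d_i<\infty$. This covers every transition on a path with $Q(\vec s)>0$. Set $g_{ij}=0$ for all other pairs.

Each $g_{ij}$ is finite, and $\sum_j\theta^*_{ij}g_{ij}=0$ for every $i$, by the definition of $d_i$. Hence

$$
\psi_{ij}=\theta^*_{ij}(1+\varepsilon g_{ij}) \tag{A.3}
$$

is a transition matrix whenever $|\varepsilon|$ is small enough. Its loss is at least that of $\Theta^*$, so (A.1) gives

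$$
1\;\ge\;E\prod_t(1+\varepsilon g_{i_ti_{t+1}})\;=\;1+\varepsilon\,E\sum_tg_{i_ti_{t+1}}+O(\varepsilon^2). \tag{A.4}
$$

Since $\varepsilon$ can have either sign, $E\sum_tg_{i_ti_{t+1}}=0$.

Now take $\Psi=\Theta$ in (A.1) and apply Jensen's inequality:

$$
L_T(\Theta)-L_T(\Theta^*)
\;\le\;-\log E\exp\sum_t\bigl(g_{i_ti_{t+1}}-d_{i_t}\bigr)
\;\le\;E\sum_td_{i_t}
\;=\;(T-1)\sum_i\rho_i^*d_i.
$$

This is the first inequality of (3.1). The second holds because $\rho^*$ is a probability vector. □
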